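# Boltzmann Machines with Constant Relaxation Time for Arbitrary Boolean Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every Boolean circuit of size $s$, whatever its depth, can be simulated at a fixed temperature by a Boltzmann machine with $s^{O(1)}$ units whose relaxation time is arbitrarily close to one sweep. This is the relaxation time of a machine without any connections, and it is the least possible. Apart from the clamped inputs, the units have bounded degree and are joined by connections of strength $\pm1$. The degree bound and the temperature depend only on the desired accuracy. The relaxation time also stays bounded under unlimited parallelism. From the worst initial configuration, linearly many sweeps in the size of the machine suffice. It follows that such machines compute exactly the class $P/poly$, and that their equilibrium marginals cannot be estimated by polynomial-size circuits of polylogarithmic depth unless $P\subseteq NC/poly$.

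## 1 INTRODUCTION

A Boltzmann machine has units $i$ with states $\sigma_i\in\{0,1\}$, symmetric connection strengths $S_{ij}$, and biases $S_i$. The consensus of a configuration $\sigma$ is
$$C(\sigma)=\sum_{\{i,j\}}S_{ij}\sigma_i\sigma_j+\sum_iS_i\sigma_i .$$
When unit $i$ is updated at temperature $c$, it takes the state 1 with probability $p_i=1/(1+e^{-h_i/c})$, where $h_i=S_i+\sum_jS_{ij}\sigma_j$. Some units are clamped to an input $a\in\{0,1\}^n$. The machine *computes* $f$ if, for every $a$, its output unit has state $f(a)$ at all global maxima of $C$.

Let $N$ be the number of non-input units. A *sweep* consists of $N$ updates of units chosen independently at random. The configuration then approaches the equilibrium distribution $\mu\propto e^{C/c}$. If $1-\lambda/N$ is the second largest eigenvalue of a single random update, we call $\lambda$ the *spectral gap* and $1/\lambda$ the *relaxation time*. Each sweep multiplies the $L^2(\mu)$ distance from equilibrium by at most $e^{-\lambda}$. One always has $\lambda\le1$, with equality for a machine without connections.

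Gupta and Maass [GM] sought scalable machines that compute a given function and provably converge fast. They translate a threshold circuit into a machine in which every gate overpowers its successors, and they obtain convergence in a constant number of steps for the class $TC^0$. Their strengths grow exponentially with the depth of the circuit, and their temperature tends to 0 as $n$ grows.

At temperature 0, symmetric networks with polynomial strengths can evaluate deep circuits ([SY], [O]). At a fixed positive temperature, Crosson, Bacon and Brown [CBB] encode fault-tolerant circuits in the equilibrium of a system with many-body interactions. Embeddings of circuits into pairwise models are also used for hardness of learning [RV]. We know of no earlier simulation of general circuits whose relaxation time is independent of the circuit.

We show that the optimal relaxation time can be approached for *every* circuit, with bounded strengths, bounded degree and a fixed temperature. Only the input units have unbounded degree. The constants and the exponent of the size bound are large, and we do not optimize them. A constant relaxation time does not mean a constant number of sweeps from the worst initial configuration. There our bound is $O(N)$ sweeps, and a polylogarithmic bound would imply $P\subseteq NC/poly$.

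In Section 2 we translate a circuit into a quadratic function on a cube that has just one approximate stationary point, and we build a machine from this function. The main device is a chain of identical blocks that copies a probabilistically checkable proof without loss of strength. In Section 3 we show that the absence of other stationary points, saddle points included, forces a spectral gap close to 1. Section 4 contains the consequences for complexity classes.

## 2 SIMULATION OF BOOLEAN CIRCUITS BY SPARSE BOLTZMANN MACHINES

Our circuits consist of NAND gates of indegree 2 and have one output. The size of a circuit is its number of nodes, including the input nodes.

A *program* is a polynomial $Q(x;a)$ of degree at most 2 with integer coefficients, in variables $x_u\in[0,1]$ and input bits $a_i$, in which no $x_u^2$ has a positive coefficient. Its *width* is the maximum over $u$ of the sum of the absolute coefficients of the monomials that contain $x_u$. A point $x$ is *stationary* for $a$ if for all $u$
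$$\partial_uQ(x)>1\ \Rightarrow\ x_u=1,\qquad \partial_uQ(x)<-1\ \Rightarrow\ x_u=0. \tag{1}$$
Every maximizer of $Q$ is stationary. We call $Q$ *unambiguous* if it has exactly one stationary point $x^*=x^*(a)$ for each $a$. In that case, for every $u$,
$$\text{either } x^*_u=1 \text{ and } \partial_uQ(x^*)\ge1,\quad\text{or } x^*_u=0 \text{ and } \partial_uQ(x^*)\le-1. \tag{2}$$
Indeed, $x^*$ is the maximizer. If $|\partial_uQ(x^*)|<1$, a small change of $x_u$ would give a second stationary point.

We first encode the computation of a circuit so that every deviation from it is proportionally visible. A *label system* consists of a set $V$ of sites, a set $\Sigma_v\subseteq\{0,1\}^q$ of labels for each site, and a list of equations for a labeling $\ell$. Each equation has the form $\ell_u(i)=\ell_v(j)$ or $\ell_u(i)=g(a)$, where $g$ is affine over $GF(2)$.

**Lemma 2.1** *There are integer constants $q,K,s_0$ with the following property. For $s\ge s_0$ and every circuit of size at most $s$, there is a label system with $s^{O(1)}$ sites, each in at most $K$ equations, that has for every input $a$ a solution $\ell^a$ such that:*

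*(a) A labeling that differs from $\ell^a$ at $e$ sites violates at least $e/K$ equations.*

*(b) The value of each node of the circuit is a fixed bit of $\ell^a$.*

*(c) Each bit of $\ell^a$ is computed by a circuit of size at most $\sqrt s$ whose inputs are polynomials of degree at most 2 over $GF(2)$ in the node values.*

**Proof of Lemma 2.1:** We combine low-degree extensions [BFLS] with proof composition [AS], in order to obtain (c). Distances between strings are relative Hamming distances. We use two published results.

*Smooth strong canonical proofs of proximity* (Paradise [P], applied to the relation $\varphi(y)=1$). There is a constant $q$ such that from any satisfiable circuit $\varphi$ one can construct in polynomial time a circuit $\Pi$ and a list of tests. Each test reads at most $q$ fixed positions of a pair of strings $(y,\pi)$, and the following hold.

(i) If $\varphi(y)=1$, then $(y,\Pi(y))$ passes all tests.

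(ii) If $(y,\pi)$ fails a fraction $\rho$ of the tests, then there is a $y'$ with $\varphi(y')=1$ such that $y$ is $O(\rho)$-close to $y'$ and $\pi$ is $O(\rho)$-close to $\Pi(y')$.

(iii) All positions of $y$ are read by equally many tests, and the same holds for $\pi$.

*The line test* (Friedl and Sudan [FS], Theorem 7). Let $|F|\ge c_0D$ for a suitable constant $c_0$. Let $f:F^m\to F$, and let $P_{x,z}$ be univariate polynomials of degree at most $D$ with $\Pr_{x,z,t}[f(x+tz)\ne P_{x,z}(t)]=\delta\le1/9$. Then $f$ is $2\delta$-close to a polynomial of total degree at most $D$.

*The tables.* Let $m$ be a constant to be chosen below, $h=\lceil s^{1/m}\rceil$ and $D=5mh$. Take a field $F$ of characteristic 2 with $\max(c_0,10)\,D\le|F|=O(D)$, and a subset $J$ with $h$ elements. Identify the nodes with distinct points of $J^m$. We extend functions on powers of $J$ to polynomials of degree less than $h$ in each variable. Let $Z$ be the extension of the node values, with value 0 at unused points.

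Choose extensions $G_1,G_2,G_3$ of functions on $J^{3m}$ so that the expression
$$P_0(u,v,w)=G_1\cdot Z(u)Z(v)+G_2\cdot Z(w)+G_3 \tag{3}$$
has the following form on $J^{3m}$:

- $Z(u)Z(v)+Z(w)+1$, if $w$ is a gate with predecessors $u,v$;
- $Z(w)+a_i$, if $u=v=w$ is the $i$th input node;
- $Z(w)$, if $u=v=w$ is unused;
- $0$ at all other points.

Among all functions $J^m\to F$, only $Z$ makes all these expressions vanish. For $i=1,\dots,3m$ let $P_i$ be the remainder of $P_{i-1}$ modulo $\prod_{\eta\in J}(X_i-\eta)$, where $X_i$ is the $i$th coordinate. The vanishing of $P_0$ on $J^{3m}$ is equivalent to $P_{3m}=0$. All these polynomials have total degree at most $D$.

We encode a field element by the values of all $GF(2)$-linear functionals on it. Distinct codewords have distance $1/2$. The bits that encode the $G_j$ are affine in $a$. Those that encode $Z$ and the $P_i$ have degree at most 2 in the node values.

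*The tests.* A line of type 0 is a map $t\mapsto x+tz$ with $x,z\in F^{3m}$. A line of type $i\ge1$ is such a map in which $z$ is the $i$th unit vector and $x_i=0$. The *view* $y_L$ of a line $L$ lists the encoded restrictions to $L$ of
$$Z(u),\ Z(v),\ Z(w),\ P_0,\dots,P_{3m-1},\ G_1,G_2,G_3.$$
A view is *valid* if it encodes univariate polynomials of degree at most $D$ that satisfy (3) at every point. For type $i\ge1$ we also require that the three restrictions of $Z$ have degree less than $h$, and that the restriction of $P_i$ is the remainder of that of $P_{i-1}$ (where $P_{3m}=0$).

Apply Paradise's theorem to the validity check of each type. These checks have size $(m|F|)^{O(1)}$ with an absolute exponent. Hence we can fix $m$ and $s_0$ so that the circuits $\Pi$ have size at most $\sqrt s$.

The *correct string* consists of the encoded tables of $Z,P_0,\dots,P_{3m-1}$ and of a proof $\pi_L=\Pi(y_L)$ for each of the $O(s^6)$ lines. The bits of the $G_j$ are always supplied correctly and are not part of the string. We collect the tests of all lines, with repetitions, so that all types have equal weight and so do all lines of one type.

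We claim: *if a string fails a fraction $\rho$ of the tests, then only a fraction $O(\rho)$ of the tests read an incorrect bit of it.* We may assume that $\rho$ is below a small constant.

Let $\rho_L$ be the failure rate for $L$, and let $y'_L$ be the valid view given by (ii). Decode every table entry to a nearest codeword. Where the result differs from the corresponding entry of $y'_L$, the stored word is at distance at least $1/4$ from that entry. So on average the decoded tables differ from $y'_L$ in a fraction $O(\rho)$ of the entries. Lines of type 0 and their projections are uniformly distributed. By the line test, the decoded tables are therefore $O(\rho)$-close to polynomials $\hat Z,\hat P_i$ of total degree at most $D$.

Let $\hat y_L$ be the view formed from these polynomials. A random point on a random line of any type is uniform, so $\hat y_L$ and $y'_L$ have average distance $O(\rho)$. Both encode tuples of polynomials of degree at most $D$, so they are equal or at distance $\Omega(1)$. Hence $\hat y_L=y'_L$ for all but a fraction $O(\rho)$ of the lines of each type.

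Equation (3), the remainder relations, and the vanishing of the coefficients of $X_i^j$ in $\hat Z$ for $j\ge h$ are polynomial equations of degree at most $3D$. They now hold for $\hat Z,\hat P_i$ at more than half of all points, and so they hold identically. This forces $\hat Z=Z$ and $\hat P_i=P_i$. Thus for all but a fraction $O(\rho)$ of the lines, both the view and the proof are $O(\rho_L)$-close to the correct ones. By (iii), a fraction $O(\rho_L)$ of the tests of such a line read an incorrect bit. This proves the claim.

*The label system.* The sites are the tests, padded to $q$ queries by repetition. The labels of a test are the answer tuples that it accepts. An occurrence of a bit of some $G_j$ is equated with its affine function. As in [PY], the occurrences of each bit of the string are equated along a graph of bounded degree with edge expansion at least 1. Let $\ell^a$ be induced by the correct string.

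Suppose that a labeling violates $z$ equations, and define a string by majority vote. By expansion, at most $z$ sites have a label that differs from the answers to their queries. The string passes the tests of all other sites. By the claim, $O(z)$ tests read an incorrect bit. This gives (a).

By (ii) and (iii), every position of every view is read by some test, which gives (b). Property (c) holds by the choice of $m$. $\square$

We assemble programs from *modules*. In a module, external bits enter only through *ports*. A port $p$ occurs in a single term $\pm p\,x_u$. Some variables are declared *outputs*, and every port and every output has a designated value, which is a Boolean function of $a$.

We require the following whenever the ports have their designated values. Exactly one point satisfies (1) when the bounds $\pm1$ are relaxed to $\pm2$ at the outputs, and at this point the outputs have their designated values. The size of a module is its number of variables and ports.

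Modules can be composed acyclically by substituting outputs for ports with the same designated value, provided that *each output is used at most once*. A substitution changes the derivative for that output by at most 1. Induction along the acyclic order therefore shows that the result is a module, with the unused outputs as its outputs. Each variable receives at most one additional term, however often we compose.

A NAND gate is the module $x\,(9-p_1-\dots-p_6-p'_1-\dots-p'_6)$, with six ports for each argument. So a formula of depth $d$ has a module of size $2^{O(d)}$. For deep circuits we need a module that supplies more copies of a value than it consumes.

For a label system from Lemma 2.1, define the 0-1 vector $e=e(a)$ by $e_{v\alpha}=1$ if and only if $\ell^a_v=\alpha$.

**Lemma 2.2** *For every $t$ there is a module of width $O(1)$ and size $O(t|V|)$ that has $t$ outputs for each bit of $e(a)$. It has $O(|V|)$ ports for bits of $e(a)$, independently of $t$. Its other ports read the affine functions $g(a)$.*

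**Proof of Lemma 2.2:** Set $\kappa=1/(75K^2)$, $\xi=\kappa/48$ and $\Lambda=\xi^{-2}$. For a vector $x=(x_{v\alpha})$ and an equation $E$, let $r_E(x)$ be the difference of the two sides of $E$ after each $\ell_v(i)$ has been replaced by $\sum_{\alpha:\alpha(i)=1}x_{v\alpha}$. Then $r_E(e)=0$. Put
$$
\begin{aligned}
\Phi(p,x,b)={}&\sum_{v,\alpha}\Big[\big(p_{v\alpha}-1-\tfrac\kappa2\big)x_{v\alpha}+\kappa\, b_{v\alpha}\big(x_{v\alpha}+15p_{v\alpha}-14\big)\Big]\\
&-\Lambda\sum_Er_E(x)^2-\Lambda'\sum_v\Big(\sum_\alpha x_{v\alpha}-1\Big)^2 ,
\end{aligned}
$$
where $\Lambda'$ is a sufficiently large integer constant. Let $Q_0=\sum_{j=1}^t\Phi(x^{j-1},x^j,b^j)$. The outputs are $x^1,\dots,x^t$.

Multiply $Q_0$ by an integer constant that clears the denominators and exceeds $16/\kappa$. Each coordinate of $x^0$, and each occurrence of a value $g(a)$, is represented by a separate variable $z$ with an additional term $z(p_1+\dots+p_{2L}-L)$, whose ports read the required bit. For a large constant $L$ this term forces $z$ to that bit, whatever the other variables are.

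Consider a point that satisfies the relaxed form of (1). Then $x^0=e$, and the variables $x^j,b^j$ for $j\ge1$ satisfy (1) for $Q_0$ with bounds $\pm\theta$, where $\theta<\kappa/8$. In every block we have
$$\Big|\sum_\alpha x^j_{v\alpha}-1\Big|\le\xi. \tag{4}$$
Otherwise the term with $\Lambda'$ would dominate the derivatives at site $v$. It would force all coordinates there to 0 if the sum is too large, and to 1 if it is too small, which is a contradiction in either case.

Assume that $x^{j-1}=e$. The derivative for $b^j_{v\alpha}$ is at least $\kappa$ if $e_{v\alpha}=1$, and at most $-13\kappa$ otherwise. So $b^j=e$. We show that $x:=x^j$ also equals $e$.

At site $v$, let $d_v$ be 1 minus the mass of the correct label. Let $w_v$ be the total mass and $m_v$ the largest mass of the wrong labels. Let $G$ be the derivative of $Q_0$ with respect to $x$ in the direction $e-x$. Stationarity gives
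$$G\le\theta\sum_v(d_v+w_v). \tag{5}$$

The first sum in block $j$ contributes $\sum_v[\frac\kappa2d_v+(1+\frac\kappa2)w_v]$ to $G$. The squared affine functions vanish at $e$, so they contribute at least $2\Lambda\sum_Er_E^2$.

Block $j+1$, if present, adds $x^{j+1}_{v\alpha}+15\kappa b^{j+1}_{v\alpha}\ge0$ to the derivative for $x_{v\alpha}$. This lowers $G$ only through wrong labels. By (4) the first summand costs at most $(1+\xi)m_v$ at site $v$. The second is nonzero only if $x^{j+1}_{v\alpha}+15x_{v\alpha}-14\ge-1$, which requires $x_{v\alpha}\ge4/5$. At most one label at each site has so much mass. With $U=\{v:m_v\ge4/5\}$ we obtain
$$G\ge\frac\kappa4\sum_v(d_v+w_v)+\sum_v(w_v-m_v)+2\Lambda\sum_Er_E^2-15\kappa|U|. \tag{6}$$

It remains to bound $|U|$. For $\tau\in[3/5,4/5]$, modify $\ell^a$ by giving every site with $m_v\ge\tau$ its heaviest wrong label. By Lemma 2.1(a), the result violates at least $|U|/K$ equations.

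Let $E$ be a violated equation with $|r_E|<\xi$. It involves a position $i$ of a relabeled site $u$, where the new label has some bit $z$. The labels of $u$ with bit $z$ in position $i$ have mass at least $\tau$. If the other side of $E$ were $g(a)$, then (4) would give $|r_E|\ge\tau-\xi$. So the other side is a position of a site $v$. By (4), the labels of $v$ with bit $z$ in that position have mass at least $\tau-3\xi$.

The label assigned to $v$ is not among these, because $E$ is violated. Since $2\tau-3\xi>1+\xi$, the site $v$ was not relabeled. Hence $m_v<\tau\le w_v+3\xi$.

This condition implies $w_v\ge1/2$. For a uniformly random $\tau$ it therefore holds with probability at most $5(w_v-m_v)+30\xi w_v$. Averaging over $\tau$ gives
$$\frac{|U|}K\le\xi^{-2}\sum_Er_E^2+K\sum_v\big[5(w_v-m_v)+30\xi w_v\big].$$
By the choice of the constants,
$$15\kappa|U|\le\Lambda\sum_Er_E^2+\sum_v(w_v-m_v)+\frac\kappa8\sum_vw_v .$$
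So (6) gives $G\ge\frac\kappa8\sum_v(d_v+w_v)$. Together with (5) this forces $x=e$. The lemma follows by induction on $j$. $\square$

We call a program *bipartite* if its variables can be split into two sides so that every product of two variables has one factor on each side.

**Lemma 2.3** *There is a constant $A$ such that every circuit of size $s$ has an unambiguous bipartite program $R$ of width at most $A$ with $s^{O(1)}$ variables, in which a fixed coordinate of $x^*(a)$ is the output of the circuit.*

**Proof of Lemma 2.3:** Let $\Psi(s)$ be the least size that suffices for a module for any circuit of size at most $s$, when modules are composed from gates and from the modules of Lemma 2.2. For $s<s_0$ we use formulas.

For $s\ge s_0$, let $T_j$ consist of the inputs and the first $j$ gates in a topological order. Let $e^j$ be the vector $e$ for the label system of $T_j$. The node values of $T_0$ are the inputs. By Lemma 2.1(b), those of $T_j$ for $j\ge1$ are given by formulas of constant size in the bits of $e^{j-1}$. Polynomials of degree 2 have formulas of depth $O(\log s)$. So by Lemma 2.1(c), each bit of $e^j$ has a module of size $s^{O(1)}\Psi(\sqrt s)$ whose ports read $e^{j-1}$, or $a$ if $j=0$.

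For every $j$ take the module of Lemma 2.2 for $e^j$. Serve each of its $s^{O(1)}$ ports for $e^j$ by a separate module of the kind just described. Together these have $s^{O(1)}\Psi(\sqrt s)$ ports, a number that does not depend on $t$. We choose $t$ at least this large, so that the module for $e^{j-1}$ can serve all of them. The ports for the functions $g(a)$ are served by parity formulas, and the output is read from the last vector $e^j$.

This shows $\Psi(s)\le s^{O(1)}\Psi(\sqrt s)$, and hence $\Psi(s)=s^{O(1)}$. We obtain an unambiguous program $Q$ whose width is at most an absolute constant $A_0$.

To make it bipartite, use $\pm2x_ux_v=(x_u\pm x_v)^2-x_u^2-x_v^2$. Up to terms without variables,
$$Q=\tfrac12\sum_\iota l_\iota(x)^2-\tfrac12\sum_uc_ux_u^2+\sum_uL_u(a)x_u .$$
Here each $l_\iota$ has the form $x_u\pm x_v$, each variable occurs in at most $A_0$ of these forms, and $0\le c_u\le2A_0$.

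Let $r=4A_0$. Introduce variables $x_{u,i}$ for $1\le i\le r$ and $y_{\iota,j}$ for $-r<j\le2r$, and write $X_u=\sum_ix_{u,i}$. Define $R$ by
$$\frac R4=\sum_\iota\Big[\sum_jy_{\iota,j}\big(l_\iota(X)-j+\tfrac12\big)-r\,l_\iota(X)\Big]+\sum_{u,i}x_{u,i}\,(rL_u-c_ui).$$
This is a bipartite program of bounded width.

At a stationary point of $R$ we have $y_{\iota,j}=1$ for $j<l_\iota(X)+\frac14$, and $y_{\iota,j}=0$ for $j>l_\iota(X)+\frac34$. Thus $\sum_jy_{\iota,j}-r$ is within 1 of $l_\iota(X)$. The derivative of $R/4$ for $x_{u,i}$ is therefore within $A_0$ of
$$r\,\partial_uQ(X/r)+c_u(X_u-i).$$
If $\partial_uQ(X/r)>1$, it follows that $x_{u,i}=1$ for all indices $i\le X_u+1$, and so $X_u=r$. If $\partial_uQ(X/r)<-1$, then $x_{u,i}=0$ for all indices $i\ge X_u$, and so $X_u=0$.

Hence $X/r$ is the stationary point of $Q$. It is a 0-1 vector, so all $x_{u,i}$ are determined. The numbers $l_\iota(X)$ are then integers, so all $y_{\iota,j}$ are determined as well. $\square$

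We now define the machine $B_\varepsilon(T)$ for a circuit $T$ and $0<\varepsilon<1/4$. As in von Neumann's multiplexing [N], each variable is represented by many units. Let $R$ be the program of Lemma 2.3. Let $\nu$ be its number of variables and $R_{uv}$ the coefficient of $x_ux_v$.

Choose first $\beta\ge1$, and then $k$ with $k-1$ a prime congruent to 1 modulo 4, so large that
$$A\beta\Big(30\zeta+\frac{20}{\sqrt k}\Big)\le\frac\varepsilon2,\qquad\text{where }\ \zeta:=\frac{64A^2}k+e^{-\beta/8}. \tag{7}$$
Set $\Delta=kA$ and fix the temperature $c=k/\beta$. These numbers depend only on $\varepsilon$.

By [LPS] there are groups $\Gamma$ with a symmetric set $W$ of $k$ generators, such that all nontrivial eigenvalues of the Cayley graph have absolute value at most $2\sqrt k$. Their order $M$ can be prescribed up to a constant factor. We take $M=O(\nu^2)$ with
$$M>Ak^2,\qquad \zeta M\ge2\Delta+2,\qquad \frac{25A\beta\nu}{\zeta^2\sqrt M}\le\frac\varepsilon2. \tag{8}$$
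Choose $g_1,\dots,g_A\in\Gamma$ greedily so that the sets $Wg_l$ are disjoint.

Each variable $x_u$ gets a *class* $V_u=\{u\}\times\Gamma$ of units. For $u$ on the first side and $v$ on the second, we connect $(u,y)$ with $(v,ywg_l)$ for all $w\in W$ and $l\le|R_{uv}|$. These connections have strength $\mathrm{sign}(R_{uv})$. The bias of each unit of $V_u$ is $k$ times the coefficient of $x_u$. Its connection with input unit $i$ has $k$ times the coefficient of $a_ix_u$ as its strength. Any one unit in the class of the output variable serves as the output unit.

We call a unit of $V_u$ *wrong* if its state differs from $x^*_u(a)$.

**Theorem 2.4** *For fixed $\varepsilon$ and every circuit $T$ of size $s$, the machine $B_\varepsilon(T)$ has $s^{O(1)}$ units. Its non-input units have degree at most $\Delta$ and form a bipartite graph with strengths $\pm1$. All biases and strengths of input connections are integers of absolute value at most $\Delta$. For every input, the configuration without wrong units is the only local maximum of the consensus. In particular, $B_\varepsilon(T)$ computes the same function as $T$.*

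**Proof of Theorem 2.4:** Only the statement on local maxima needs proof. We record three facts that will be used again in Section 3.

First, the eigenvalue bound gives, for nonnegative vectors $y$ on $V_u$ and $z$ on $V_v$,
$$\sum_{i\sim j}y_iz_j\le|R_{uv}|\Big(\frac kM\sum_iy_i\sum_jz_j+2\sqrt k\,|y|\,|z|\Big). \tag{9}$$
Here $i\sim j$ denotes adjacency and $|\cdot|$ the Euclidean norm.

Second, let $x_u$ be the average state of $V_u$ in some configuration. The deviations of the states in a class from their average have norm at most $\sqrt M/2$. So the vector $(h_i-k\,\partial_uR(x))_{i\in V_u}$ has norm at most $A\sqrt{kM}$. Hence
$$|h_i-k\,\partial_uR(x)|\le k/8\quad\text{for all but a fraction } 64A^2/k \text{ of the } i\in V_u. \tag{10}$$

The third fact is a rounding principle.

$(*)$ *Let $A\delta\le1/4$. Suppose that $x_u\ge1-\delta$ whenever $\partial_uR(x)\ge1/4$, and that $x_u\le\delta$ whenever $\partial_uR(x)\le-1/4$. Then for all $u$ we have $|x_u-x^*_u|\le\delta$, and $\partial_uR(x)$ has the sign of $\partial_uR(x^*)$ and absolute value at least $3/4$.*

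To see this, round the coordinates with $|\partial_uR(x)|\ge1/4$ to the corresponding endpoint. Every derivative changes by at most $A\delta\le1/4$, so the rounded point is stationary and equals $x^*$. Now apply (2).

Consider a local maximum of the consensus. By (10), the hypothesis of $(*)$ holds with $\delta=\zeta$. So the largest fraction $\omega$ of wrong units in a class is at most $\zeta$.

Suppose that $\omega>0$, and that it is attained in $V_u$. By (2), a wrong unit that gains nothing from a state change has at least $k$ wrong neighbors. Applying (9) to the indicator vectors of the wrong units gives
$$k\,\omega M\le A(k\zeta+2\sqrt k)\,\omega M.$$
This contradicts (7). $\square$

## 3 THE RELAXATION TIME OF THE CONSTRUCTED MACHINES

At the fixed temperature $c$, every unit is wrong with a probability bounded below by a constant. So Theorem 2.4 alone does not control the dynamics. We will also use the fact that $R$ has no approximate saddle points.

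Fix an input $a$. Norms $\|\cdot\|$ and inner products refer to $L^2(\mu)$, and $\mu[\cdot]$ denotes expectation. Let $E_i$ be the conditional expectation given all units except $i$. Put $H_i=I-E_i$ and $H=\sum_iH_i$, where $i$ ranges over the non-input units. The $H_i$ are orthogonal projections, and a single random update is the operator $I-H/N$. Thus the spectral gap $\lambda$ is the least nonzero eigenvalue of $H$.

**Theorem 3.1** *Let $0<\varepsilon<1/4$. For every circuit $T$ and every input, the machine $B_\varepsilon(T)$ has the following properties at the temperature $c=c(\varepsilon)$ fixed above.*

*(a) In equilibrium, each unit is wrong with probability at most $\varepsilon$. In particular this holds for the output unit.*

*(b) The spectral gap is at least $1-\varepsilon$.*

*(c) Under unlimited parallelism, where all non-input units are updated simultaneously at every step, statement (a) remains true. All nontrivial eigenvalues of one step then have absolute value at most $(1+(1-\varepsilon)/\Delta^2)^{-1/2}$.*

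**Remarks:**

1. No Boltzmann machine has a gap above 1, since the function $g=\sigma_i$ satisfies $\langle g,Hg\rangle=\|H_ig\|^2\le\mathrm{Var}(g)$.

2. The proof uses nothing about $R$ except that it is unambiguous, bipartite and of bounded width.

3. We use the Bochner method of Boudou, Caputo, Dai Pra and Posta [BCDP]. Its pointwise estimate is adequate only for configurations in which few units are likely to change. The other configurations are charged to a nonnegative second-order term, which that method usually discards. The computation for this step adapts Chatterjee's derivation of mean-field equations [C].

**Proof of Theorem 3.1:** Let $\sigma^i$ result from $\sigma$ by changing unit $i$, and let $r_i(\sigma)$ be the probability that an update of $i$ makes this change. Call $\sigma$ *balanced* if
$$\Big|\sum_{i\in V_u}(\sigma_i-p_i)\Big|\le\zeta M\quad\text{for all }u.$$
Let $\mathcal U$ be the set of unbalanced configurations.

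*Step 1: balanced configurations.* If $\partial_uR(x)\ge1/4$, then (10) shows that the average of $1-p_i$ over $V_u$ is at most $\zeta$. The symmetric statement holds if $\partial_uR(x)\le-1/4$. Hence a balanced configuration satisfies the hypothesis of $(*)$ with $\delta=2\zeta$.

It follows that at most $2\zeta M$ units of each class are wrong. It also follows that an update yields the wrong state with probability at most $\zeta$, on average over each class. A state change either starts or ends in the wrong state, so
$$\sum_{i\in V_u}r_i\le3\zeta M\quad\text{for all } u \text{ and all }\sigma\notin\mathcal U. \tag{11}$$

*Step 2: unbalanced configurations.* Write $j\perp i$ if $j\ne i$ and $j$ is not adjacent to $i$. We show that for every unit $i$ and every function $\phi$,
$$\mu[\phi^2\mathbf 1_{\mathcal U}]\le\frac{5\nu}{\zeta^2\sqrt M}\Big(\|\phi\|^2+\sum_{j\perp i}\|H_j\phi\|^2\Big). \tag{12}$$

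Fix a class $V_u$. Let $Y=\{j\in V_u:j\perp i\}$, $Z=\sum_{j\in Y}(\sigma_j-p_j)$ and $\tau=\zeta M/2$. If balance fails at $u$, then $|Z|\ge\tau$ by (8). Let $f$ be $Z/\tau$ truncated to $[-1,1]$, so that $fZ\ge\tau\mathbf 1_{|Z|\ge\tau}$. A class has no internal connections, so changing a unit of $Y$ changes $f$ by at most $1/\tau$.

For $j\in Y$, let the subscripts 0 and 1 indicate the state of $j$. Then
$$\mu[(\sigma_j-p_j)\phi^2f]=\mu\big[p_j(1-p_j)(\phi_1^2f_1-\phi_0^2f_0)\big].$$
The last factor is at most $|\phi_1-\phi_0|\,|\phi_1+\phi_0|+\phi_0^2/\tau$. We have $p_j(1-p_j)(\phi_1-\phi_0)^2=E_j[(H_j\phi)^2]$. Moreover, both $p_j(1-p_j)(\phi_1+\phi_0)^2$ and $p_j(1-p_j)\phi_0^2$ are at most $E_j[\phi^2]$. By the Cauchy–Schwarz inequality, the expectation is at most $\|H_j\phi\|\,\|\phi\|+\|\phi\|^2/\tau$.

Summing over $j\in Y$ and dividing by $\tau$ gives
$$\mu[\phi^2\mathbf 1_{|Z|\ge\tau}]\le\frac{\sqrt M}\tau\,\|\phi\|\Big(\sum_{j\in Y}\|H_j\phi\|^2\Big)^{1/2}+\frac M{\tau^2}\|\phi\|^2 .$$
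Inequality (12) follows by summing over the $\nu$ classes.

For $\phi=1$, (12) and (8) give $\mu(\mathcal U)\le\varepsilon/10$. So the expected fraction of wrong units in any class is at most $2\zeta+\varepsilon/10\le\varepsilon$. Left multiplication by $\Gamma$ preserves the machine and is transitive on each class. This proves (a).

*Step 3: pairs of units.* Fix a function $g$, and put
$$\mathcal E=\langle g,Hg\rangle=\sum_i\|H_ig\|^2,\qquad \mathcal D=\sum_i\sum_{j\perp i}\|H_jH_ig\|^2 .$$
If $j\perp i$, then $H_i$ and $H_j$ commute, and $\langle H_ig,H_jg\rangle=\|H_jH_ig\|^2$.

Now let $i\sim j$, and write $\nabla_ig=g(\sigma)-g(\sigma^i)$. Since $H_ig=r_i\nabla_ig$,
$$\langle H_ig,H_jg\rangle=\sum_\sigma w(\sigma)\,\nabla_ig\,\nabla_jg,\qquad\text{where } w(\sigma)=\mu(\sigma)r_i(\sigma)r_j(\sigma).$$
Group the configurations into squares of four that agree outside $\{i,j\}$. The unweighted sum of $\nabla_ig\,\nabla_jg$ over a square is
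$$(g_{00}-g_{01}-g_{10}+g_{11})^2\ge0.$$

If the connection between $i$ and $j$ were removed, $w$ would be constant on each square. Restoring it changes the ratios of the values of $\mu$ by a factor of at most $e^{1/c}$. It changes each of $r_i$ and $r_j$ by a factor between $e^{-1/c}$ and $e^{1/c}$. So $w$ varies on a square by a factor of at most $e^{5/c}$, and it exceeds its minimum there by at most $5w/c$. Subtracting this minimum, we obtain
$$\langle H_ig,H_jg\rangle\ge-\frac5c\,\mu\big[|H_ig|\,|H_jg|\big].$$

Let $X=\sum_{i\sim j}|H_ig|\,|H_jg|$, where the sum is over ordered pairs. Expanding $\|Hg\|^2$ now gives
$$\|Hg\|^2\ge\mathcal E+\mathcal D-\frac{5\beta}k\,\mu[X]. \tag{13}$$

*Step 4: the error term.* Put $\psi_i=\sqrt{r_i}\,|\nabla_ig|$. Then $|H_ig|=\sqrt{r_i}\,\psi_i\le\psi_i$ and $\mu[\psi_i^2]=2\|H_ig\|^2$.

For a balanced configuration, (11) and the Cauchy–Schwarz inequality give
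$$\sum_{i\in V_u}|H_ig|\le\Big(3\zeta M\sum_{i\in V_u}\psi_i^2\Big)^{1/2}.$$
By (9) and $\sum_v|R_{uv}|\le A$, it follows that $X\le A(3\zeta k+2\sqrt k)\sum_i\psi_i^2$. With (7) we get
$$\frac{5\beta}k\,\mu[X(1-\mathbf 1_{\mathcal U})]\le A\beta\Big(30\zeta+\frac{20}{\sqrt k}\Big)\mathcal E\le\frac\varepsilon2\,\mathcal E .$$

On $\mathcal U$ we use only the degree bound, which gives $X\le kA\sum_i(H_ig)^2$. For each $i$ apply (12) with $\phi=H_ig$. By (8),
$$\frac{5\beta}k\,\mu[X\mathbf 1_{\mathcal U}]\le\frac{25A\beta\nu}{\zeta^2\sqrt M}(\mathcal E+\mathcal D)\le\frac\varepsilon2(\mathcal E+\mathcal D).$$

Inserting both estimates into (13) yields $\|Hg\|^2\ge(1-\varepsilon)\langle g,Hg\rangle$ for all $g$. So every nonzero eigenvalue of $H$ is at least $1-\varepsilon$. The kernel of $H$ consists of the constants. This proves (b).

*Step 5: unlimited parallelism.* We use the detectability lemma [AAV], which says the following. Suppose that each of the projections $H_i$ commutes with all but $\Delta$ others, and that $\sum_iH_i\ge\lambda$ on the orthogonal complement of their common kernel. Then on this complement the product of the $I-H_i$, in any order, has norm at most $\rho=(1+\lambda/\Delta^2)^{-1/2}$.

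Let $\mu_1,\mu_2$ be the marginals of $\mu$ on the two sides of the machine, and let $\mathcal K:L^2(\mu_1)\to L^2(\mu_2)$ be the conditional expectation. Ordering the units side by side, we see that $\mathcal K$ has norm at most $\rho$ on functions of mean 0.

A parallel step resamples each side independently, given the old state of the other side. It is therefore reversible with respect to $\mu_1\otimes\mu_2$, which has the same single-unit marginals as $\mu$. It maps $f_1\otimes f_2$ to $\mathcal K^*f_2\otimes\mathcal Kf_1$. Hence its norm on functions of mean 0 is at most $\rho$. This proves (c). $\square$

## 4 APPLICATIONS

The class $P/poly$ consists of the functions $f:\{0,1\}^*\to\{0,1\}$ that have circuits of polynomial size. The class $NC/poly$ requires polylogarithmic depth in addition.

**Corollary 4.1 (to Theorems 2.4, 3.1):** *For every $0<\varepsilon<1/4$ there are a bound $\Delta$ and a temperature $c$ such that the following are equivalent.*

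1. *$f$ belongs to $P/poly$.*
2. *$f$ is computed by Boltzmann machines of polynomial size, with integer strengths, integer biases and non-input degrees bounded by $\Delta$, that have at temperature $c$, for every input, spectral gap at least $1-\varepsilon$ and equilibrium output error at most $\varepsilon$.*

*From any initial configuration, such a machine with $N$ non-input units has output error at most $\varepsilon+\eta$ at all times after $O(N+\log(1/\eta))$ sweeps.*

**Proof of Corollary 4.1:** The two theorems show that 1 implies 2. For a machine as in 2, every configuration has equilibrium probability $e^{-O(N)}$. So its variation distance from equilibrium after $t$ sweeps is at most $e^{O(N)-(1-\varepsilon)t}$, which gives the last statement. A randomized circuit of polynomial size can simulate $O(N)$ sweeps accurately enough to compute $f$ with error at most $1/3$. Repetition and fixing of the random bits [A] give $f\in P/poly$. $\square$

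**Corollary 4.2:** *Fix $\varepsilon,\Delta,c$ as in Corollary 4.1. Consider Boltzmann machines without input units whose degrees, integer strengths and integer biases are bounded by $\Delta$, and whose spectral gap at temperature $c$ is at least $1-\varepsilon$. Unless $P\subseteq NC/poly$, no circuits of polynomial size and polylogarithmic depth estimate, for all such machines, the equilibrium probability that a given unit is on to within $1/4$.*

**Proof of Corollary 4.2:** Take the machines of Corollary 4.1 for a function in $P$, and absorb the clamped inputs into the biases. In our construction the resulting biases are still bounded by $kA=\Delta$, and each depends on a bounded number of input bits. An estimate for the output unit determines the value of the function. $\square$

**Remarks:**

1. A threshold gate can be given integer weights of polynomial bit length [M]. Hence Corollary 4.1 covers threshold circuits of polynomial size with arbitrary depth and arbitrary real weights. For a function with several output bits we use one machine per bit. These machines are independent once the inputs are clamped, so the bound on the spectral gap is unchanged.

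2. In a machine of bounded degree, polylogarithmically many sweeps can be simulated with small error by randomized circuits of polynomial size and polylogarithmic depth. So the worst-case bound of Corollary 4.1 cannot be made polylogarithmic unless $P\subseteq NC/poly$. In our machines the depth of the circuit can delay the first arrival at equilibrium, but it has no effect on the bound for the decay of correlations afterwards.

3. Suppose that a machine with bounded degrees, strengths and biases keeps a bounded relaxation time under *every* clamping of *every* subset of its units. Then it is known to converge in $O(\log N)$ sweeps ([AJKPV], [CLV]). Unless $P\subseteq NC/poly$, the condition on all clampings cannot be dropped, even for a gap arbitrarily close to 1.
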